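\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\def\e{\varepsilon}

\begin{document}
\title[Null controllability from sets revealed in real time]{Almost Sure Null Controllability from Measurable Time Sets Revealed in Real Time and Its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear systems whose actuator works only on a measurable set $E$ of times, which is revealed as time passes. We assume that the semigroup is analytic, that the control operator is admissible, and that the uninterrupted system is null controllable in time $\tau$ at cost $\exp(C\tau^{-\beta})$. Given only a positive lower bound for $|E|$, we construct one randomized nonanticipative controller that reaches zero almost surely for every fixed such $E$. As an application, the boundary controlled stochastic heat equation, with a space independent noise coefficient, admits adapted null controls on every adapted random set of times whose measure is bounded below by a positive constant. Finally, we show that on a ball such controls cannot in general be square integrable, even if the total length of the outages is arbitrarily small.
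\end{abstract}
\maketitle

\section{Introduction}

Controls supported in a measurable set of times are a basic device in parabolic control theory, where they yield the bang-bang property of time optimal controls \cite{MS,PW,AEWZ}. Wang and Zhang \cite{WZ} proved that every set of positive measure suffices for an analytic semigroup which is null controllable in time $\tau$ at cost $\exp(C\tau^{-\beta})$. In these works, however, the control is computed from the whole set, including the part that lies in the future.

For stochastic heat equations, measurable sets were treated by L\"u \cite{Lu} and by Yang and Zhong \cite{YZ}, who stress that the control has to be adapted. Recent extensions allow analytic, space dependent noise coefficients on the torus \cite{LW1,LiuWu}. All of these results concern interior controls on deterministic sets, and they rest on a spectral or interpolation inequality at a single time. Suppose now that the actuator suffers random outages. Then adaptedness also forbids the use of the future of the set. The lifting method of \cite{LW2} turns anticipating controls into adapted ones, but it needs a second control in the diffusion, with a right invertible control operator. In finite dimensions, intermittent actuation is known to limit stabilization \cite{CS,Elia}, while almost sure decay rates under certain random switching laws can be arbitrary \cite{CM}.

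Our main contribution is that, under the hypotheses of \cite{WZ}, the future of the set is not needed. It is enough to know a lower bound for its measure and to be allowed to randomize. No spectral inequality is assumed, so boundary controls are included. To the best of our knowledge, this is new even for the heat equation on an interval. The key step is a nonanticipative version of the dual Remez inequality, with a constant of the optimal exponential order (Proposition \ref{prop:quad}).

As an application, we obtain adapted null controls on random sets of times, with no assumption on their law or on the filtration. We then show that the almost sure formulation cannot be strengthened to the mean square one. In particular, the boundary analogue of the observability inequality of \cite{YZ} is false for random sets.

We first fix the notation. Let $H$ and $U$ be real separable Hilbert spaces, and let $|E|$ be the Lebesgue measure of $E$. Consider
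\begin{equation}\label{eq:det}
y'=Ay+\chi_E Bu\quad\text{on }(0,T),\qquad y(0)=y_0\in H,
\end{equation}
under the following hypothesis, which is the dual form of that in \cite[Theorem 1.1]{WZ}.

\medskip
\noindent\textbf{(H)} $A$ generates an analytic semigroup on $H$, and $B\in\cL(U,H_{-1})$ is an admissible control operator in the sense of \cite{TW}. There are $c_0,\beta>0$ such that, for $0<\tau\le1$, every $y_0$ is steered to zero in time $\tau$ by a control $v$ acting on all of $(0,\tau)$, with $\|v\|_{L^2}\le\exp(c_0\tau^{-\beta})\|y_0\|$.
\medskip

Sets and functions that agree almost everywhere are identified. A \emph{seed} is a sequence $\sigma$ of independent uniform random variables, and $\sP$ denotes its law. A \emph{rule} assigns to each pair $(E,\sigma)$ a measurable $U$-valued function $u$ vanishing outside $E$. It must be Borel for convergence in measure, and \emph{nonanticipative}: for every $t$, the restriction of $u$ to $(-\infty,t)$ depends only on $\sigma$ and $E\cap(-\infty,t)$. In every statement about $\sP$, the set $E$ is fixed and does not depend on the seed.

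\begin{theorem}\label{thm:main}
Assume \textup{(H)}, and let $0<m\le\min(T,1)$. There is a rule, depending measurably on $y_0$, whose output $u$ is $\sP$-almost surely bounded for each $E$, and which has the following property. For every measurable $E\subset(0,T)$ with $|E|\ge m$, the solution of \eqref{eq:det} satisfies $y(T)=0$, $\sP$-almost surely. More precisely, for every integer $r\ge1$,
\begin{equation}\label{eq:cost}
\sP\Big(y(T)=0\ \text{ and }\ \|u\|_{L^\infty(0,T;U)}\le e^{C^{(r)}m^{-\beta}}\|y_0\|\Big)\ge1-2^{-r},
\end{equation}
where $C^{(r)}$ depends only on $r$, on $(A,B)$, and on upper bounds for $T$ and $T/m$.
\end{theorem}

Thus, if the actuator works for a fixed fraction of a short time $T$, the bound $\exp(CT^{-\beta})$ of the uninterrupted system persists with any prescribed probability less than one.

Next, let $(\Omega,\cF,\{\cF_t\},\bP)$ satisfy the usual conditions and carry a scalar $\{\cF_t\}$-Wiener process $w$. The filtration may or may not be generated by $w$. Let $a$ be a bounded, real valued, progressively measurable process. A \emph{random set} is a progressively measurable set $E\subset\Omega\times(0,T)$. Consider
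\begin{equation}\label{eq:sto}
dy=(Ay+\chi_EBu)\,dt+a(t)y\,dw(t),\qquad y(0)=y_0.
\end{equation}

\begin{theorem}\label{thm:sto}
Assume \textup{(H)}. For every random set $E$, every $m>0$ and every $\cF_0$-measurable $y_0$, there is a predictable control $u$, with almost surely bounded paths, such that the solution of \eqref{eq:sto} satisfies $y(T)=0$ almost surely on the event $\{|E(\omega)|\ge m\}$.
\end{theorem}

No additional randomness appears in Theorem \ref{thm:sto}. The bound on the paths of $u$ is random, and our last theorem shows that it need not have a second moment.

\begin{theorem}\label{thm:neg}
Let \eqref{eq:sto} be the heat equation in a ball $D\subset\R^d$, $d\ge1$, with Dirichlet control on all of $\partial D$. For every $\e\in(0,1)$ there is a random set $E$ such that
\begin{enumerate}
\item[(i)] each $E(\omega)$ is a finite union of intervals, and $|E(\omega)|\ge(1-\e)T$;
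\item[(ii)] for every deterministic $y_0\ne0$ in $H^{-1}(D)$, every progressively measurable control with $y(T)=0$ almost surely satisfies
$\E\int_0^T\|u(t)\|^2_{L^2(\partial D)}\,dt=\infty$.
\end{enumerate}
\end{theorem}

Section \ref{sec:main} contains the quadrature rule and the proof of Theorem \ref{thm:main}. In Section \ref{sec:app} we formulate the boundary control problem and prove Theorems \ref{thm:sto} and \ref{thm:neg}. The Appendix collects the facts about Laguerre polynomials that we use.

\section{Nonanticipative Quadrature and Null Controllability}\label{sec:main}

The aim is to replace a given control by one supported in $E$ that has almost the same integrals against holomorphic functions.

For a $U$-valued measure $\nu$ on $\R$, let $\|\nu\|$ be its total variation. A function $u$ is identified with the measure $u\,dt$. If $\nu$ has compact support in $(t-r,t+r)$, put
\[
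[\nu]_{t,r}=\sup_\phi\Big|\int\langle\phi,d\nu\rangle\Big|,\qquad [\nu]_r=[\nu]_{0,r},
\]
where $\phi$ ranges over the holomorphic functions on $|z-t|<r$ with values in the unit ball of the complexification of $U$. This seminorm decreases when the disc is enlarged. If $\Phi$ is holomorphic on the disc, with values in the operators from $U$ to another Hilbert space, then testing against unit vectors gives
\begin{equation}\label{eq:test}
\Big\|\int\Phi\,d\nu\Big\|\le[\nu]_{t,r}\,\sup\|\Phi\|.
\end{equation}

A rule on $[0,1]$ is transported to $[t,t+h]$ by the affine change of variable, with measures pushed forward. This preserves total variations, multiplies supremum norms by $1/h$, and turns $[\,\cdot\,]_R$ into $[\,\cdot\,]_{t,Rh}$. Every random draw and every call of a rule below uses a fresh independent part of the seed. All constructions are given by formulas, hitting times and comparisons that are Borel in the data.

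\begin{lemma}\label{lem:conc}
Let $v$ be a measure on $[-1,1]$, let $J\subset[-1,1]$ be a closed interval of length $h$, and let $M\ge1$ be an integer. There is a measure $\tilde v$ on $J$ such that
\[
\|\tilde v\|\le(4e/h)^M\|v\|,\qquad [v-\tilde v]_R\le\Big(\frac2{R-1}\Big)^M\|v\|\quad(R>1).
\]
\end{lemma}

\begin{proof}
Let $x_j=\min J+jh/M$ for $0\le j<M$, let $l_j$ be the Lagrange polynomials of these nodes, and set $\tilde v=\sum_j(\int l_j\,dv)\delta_{x_j}$. On $[-1,1]$,
\[
\sum_j|l_j|\le\sum_j\frac{(2M/h)^{M-1}}{j!\,(M-1-j)!}=\frac{(4M/h)^{M-1}}{(M-1)!}\le(4e/h)^M.
\]
The interpolation error of $\phi$ on $[-1,1]$ is at most $2^M\sup_{[-1,1]}\|\phi^{(M)}\|/M!$. Cauchy's estimate gives the second bound.
\end{proof}

Let $E\subset[0,1]$ and $\theta_K=\exp(-K^{1/10})$. Note that $\theta_{2K}/\theta_K$ tends to zero faster than any power of $1/K$. We use the following terms.
\begin{itemize}
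\item An interval $I$ is \emph{$K$-rich} if its first half meets $E$ in measure at least $\theta_K|I|$.
\item A point $t$ is \emph{$\vartheta$-regular} if $|E\cap[t,t+r]|\ge\vartheta r$ for all $0<r\le1$. These points form a closed set.
\item A \emph{$K$-start} is the first time $t_*$ at which $|E\cap[0,t_*]|=\xi$, where $\xi$ is drawn uniformly from $(0,\theta_K)$. If there is no such time, $t_*=\infty$.
\end{itemize}
On $\{t_*<\infty\}$, the law of $t_*$ is $\theta_K^{-1}\chi_{E_1}dt$, where $E_1$ is the initial portion of $E$ of measure $\min(\theta_K,|E|)$. If $[0,1]$ is $K$-rich, then $t_*\le1/2$.

The next lemma says that, at a random place and on a random scale, $E$ has few holes. The idea of choosing a scale at random against an unknown sequence is used for prediction in \cite{Dr}. Our estimate is a variant of the classical Marcinkiewicz integral.

\begin{lemma}\label{lem:scale}
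\textup{(a)} The points of $E$ that are not $\vartheta$-regular have measure at most $8\vartheta$.

\textup{(b)} Suppose that $K\ge1$ and that $[0,1]$ is $K$-rich. Let $t_*$ be a $K$-start, and let $\ell=e^{-k}$, with $k$ independent and uniform in $[K,2K]$. Divide $[t_*,t_*+\ell]$ into $S$ equal steps, and let $f$ be the fraction of them that are not $2K$-rich. Then
\[
\int f\,d\sP\le\frac{32\,\theta_{2K}}{\theta_K}+\frac{8(1+K^{1/10})\log(8S)}{K}.
\]
\end{lemma}

\begin{proof}
(a) Each such point lies in an open interval $I\subset(-1,3)$ with $|E\cap I|<\vartheta|I|$. A compact set of such points is covered by finitely many of these intervals with overlap at most two. Hence its measure is at most $8\vartheta$.

(b) Let $E_0$ be the set of $4\theta_{2K}$-regular points. By (a), $\sP(t_*\notin E_0)\le32\theta_{2K}/\theta_K$. Let $d(x)$ be the distance from $x$ to $E_0\cap(-\infty,x]$.

Suppose that $t_*\in E_0$, and that a step $[s,s+\Delta]$, where $\Delta=\ell/S$, is not $2K$-rich. Then $[s,s+\Delta/4]$ contains no point of $E_0$. Therefore $\Delta/8\le d\le\ell$ on $[s+\Delta/8,s+\Delta/4]$. With $G_\ell=\{x\in[0,1]:\ell/(8S)\le d(x)\le\ell\}$, we obtain
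\[
f\le8\ell^{-1}\big|G_\ell\cap[t_*,t_*+\ell]\big|.
\]
The average of the right side over $t_*$ is at most
\[
\frac8{\theta_K}\int_{G_\ell}g(x)\,dx,\qquad g(x)=\sup_{r>0}\frac{|E_1\cap[x-r,x]|}{r}.
\]
A given $x$ belongs to $G_\ell$ only for $k$ in an interval of length $\log(8S)$. Moreover $g\le1$, and the one-sided Hardy--Littlewood inequality gives $|\{g>s\}|\le\theta_K/s$. Thus $\int_0^1g\le\theta_K(1+K^{1/10})$. Averaging over $k$ completes the proof.
\end{proof}

We now fix the absolute constants
\[
C_1=2\cdot10^7,\qquad\rho=20C_1,\qquad R_0=500\rho,\qquad\e_0=(1200\rho\sqrt{R_0})^{-1}.
\]
After them we fix a large absolute constant $K_0$. The inequalities below that require $K$ to be large hold for $K\ge K_0$, uniformly in the orders $M$, $P$ and $n$.

\begin{proposition}\label{prop:quad}
Let $K\ge K_0$, let $M\ge1$ be an integer, and let $v$ be a measure on $[-1,1]$, called the target. There is a rule $\cR(M,K)$ on $[0,1]$ such that, for every measurable $E\subset[0,1]$, its output $u$ satisfies the following.
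\begin{enumerate}
\item[(i)] For every seed, $\|u\|_\infty\le e^{C_1KM}\|v\|$. If $M=1$, then $\|u\|_\infty\le e^K\|v\|$.
\item[(ii)] With probability at least $1-K^{-2}$, either the output is \emph{accurate}, that is,
\[
[v-u]_R\le(4/R)^M\|v\|\qquad\text{for }4\le R\le e^K,
\]
or it is \emph{idle}, that is, $u=0$ and $[0,1]$ is not $K$-rich.
\end{enumerate}
\end{proposition}

The proof is an induction on $M$. In the first half of the inductive step, the first $n$ moments of the error are encoded in the state of a linear system. We stabilize this system by a feedback, and we implement the feedback by rules of much smaller order. The essential point is that the number of steps is $O(K)$, independently of $n$.

\begin{lemma}\label{lem:try}
Let $K\ge K_0$, let $P\ge1$ be an integer, and put $n=10P$ and $M'=\lceil n/\rho\rceil$. Suppose that $\cR(M',2K)$ exists for all targets. Then for every target $v$ on $[-1,1]$ there is a rule $\cT(P,K)$ on $[0,1]$ with $\|u\|_\infty\le e^{8KP}\|v\|$ for every set and every seed. If $[0,1]$ is $K$-rich, then
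\[
\sP\big([v-u]_{e^{K/2}}\le e^{-KP/4}\|v\|\big)\ge1-K^{-3/4}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Passage to a random window.} Draw $t_*$ and $\ell$ as in Lemma \ref{lem:scale}. If $t_*>1/2$, put $u=0$. Otherwise use Lemma \ref{lem:conc}, with order $P$, to replace $v$ by a measure $\tilde v$ on $[t_*-\ell,t_*]$. Then
\[
\|\tilde v\|\le e^{3KP}\|v\|,\qquad[v-\tilde v]_{e^{K/2}}\le\tfrac12e^{-KP/4}\|v\|.
\]
If $\tilde v=0$, put $u=0$. Otherwise rescale $[t_*,t_*+\ell]$ to $[0,1]$, so that $\tilde v$ lives on $[-1,0]$, and normalize $\|\tilde v\|=1$. In these coordinates it suffices to construct $u$ such that
\begin{equation}\label{eq:goal}
\|u\|_\infty\le e^{nK/4},\qquad[u-\tilde v]_{e^K}\le e^{-nK/2},
\end{equation}
the first bound always and the second with the stated probability.

Indeed, in the original coordinates the first bound gives $\|u\|_\infty\le e^{2K+3KP+5KP/2}\|v\|\le e^{8KP}\|v\|$. The disc in the second bound becomes a disc with centre $t_*$ and radius at most $1$. It therefore adds at most $e^{-2KP}\|v\|$ to $[v-u]_{e^{K/2}}$.

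\emph{Step 2. The feedback.} Put
\[
\mu=4nK,\qquad\lambda=n\mu,\qquad S=\lceil R_0\lambda/M'^2\rceil,\qquad\Delta=1/S,\qquad s_i=i\Delta.
\]
Since $n/\rho\le M'\le n$, we have
\begin{equation}\label{eq:par}
\lambda\Delta\le M'^2/R_0,\qquad\mu\Delta\le M',\qquad S\le8R_0\rho^2K.
\end{equation}
Let $N$, $b$ and $N_c=N-\frac\lambda2bb^\top$ be as in Lemma \ref{lem:lag}. Define
\[
X_i=\int_{[-1,s_i]}e^{(s_i-s)N}b\;d(u-\tilde v)(s)\in U^n.
\]
This vector is known at time $s_i$. By \eqref{eq:lag}, $\|X_0\|\le e^{2\sqrt\lambda}\le e^{nK/100}$.

If $\|X_i\|>e^{nK/50}$, we stop and put $u=0$ from then on. Otherwise we define $u$ on $[s_i,s_{i+1}]$ by calling $\cR(M',2K)$ on this step, with the target
\[
v_i(s)=-\tfrac\lambda2\,b^\top e^{(s-s_i)N_c}X_i,\qquad s_i\le s\le s_{i+1}.
\]
Its total variation is at most $\frac12\lambda\Delta\|X_i\|$.

The factor in Proposition \ref{prop:quad}(i) for this call is at most $e^{nK/5}$. For $M'=1$ this holds because $n\ge10$, and for $M'\ge2$ because $M'\le2n/\rho$. Hence $\|u\|_\infty\le\lambda e^{nK/5+nK/50}\le e^{nK/4}$, which is the first bound in \eqref{eq:goal}.

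\emph{Step 3. The effect of one step.} If $v_i$ itself were applied, we would have $X_{i+1}=e^{\Delta N_c}X_i$. On the disc $|z-s_i|<R_0\Delta$, \eqref{eq:lag} and \eqref{eq:par} give $\|e^{(s_{i+1}-z)N}b\|\le e^{3M'}$. So, for an accurate call, \eqref{eq:test} yields
\[
\|X_{i+1}-e^{\Delta N_c}X_i\|\le\Big(\frac{4e^3}{R_0}\Big)^{M'}\frac{n\mu\Delta}2\|X_i\|\le e^{-M'}\frac{\mu\Delta}4\|X_i\|.
\]
Here we used $4e^4/R_0\le1/(2\rho)$ and $n(2\rho)^{-M'}\le\rho M'(2\rho)^{-M'}\le1/2$. Since $\|e^{\Delta N_c}\|=e^{-\mu\Delta/2}$ and $\mu\Delta\le M'$, it follows that
\begin{equation}\label{eq:gain}
\|X_{i+1}\|\le e^{-\mu\Delta/4}\|X_i\|.
\end{equation}
For an idle call $X_{i+1}=e^{\Delta N}X_i$, and therefore
\begin{equation}\label{eq:loss}
\|X_{i+1}\|\le e^{2\sqrt{\lambda\Delta}}\|X_i\|.
\end{equation}

\emph{Step 4. Conclusion.} Suppose that the original interval is $K$-rich. Consider the event that $f\le\e_0$ and that every call performed is accurate or idle. By Lemma \ref{lem:scale} and \eqref{eq:par}, its complement has probability at most
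\[
\e_0^{-1}\int f\,d\sP+S(2K)^{-2}\le CK^{-9/10}\log K\le K^{-3/4},
\]
with an absolute constant $C$. On this event at most $\e_0S$ calls are idle. By \eqref{eq:loss}, their total contribution to $\log\|X_i\|$ is at most
\[
2\e_0\sqrt{\lambda S}\le12\e_0\rho\sqrt{R_0}\,nK=nK/100.
\]
Hence $\|X_i\|\le e^{nK/50}$ for all $i$, and we never stop. By \eqref{eq:gain},
\[
\|X_S\|\le e^{nK/50-(1-\e_0)nK}\le e^{-0.9\,nK}.
\]

Let $\nu=u-\tilde v$. Then $\int e^{-sN}b\,d\nu=e^{-N}X_S$ has norm at most $e^{-0.89\,nK}$. By \eqref{eq:mom}, the moments of $\nu$ of order less than $n$ have norm at most $\sqrt n\,e^{-0.89\,nK}$. All its moments are bounded by $\|\nu\|\le2e^{nK/4}$. The $k$-th Taylor coefficient of a test function on $|z|<e^K$ has norm at most $e^{-kK}$. Thus
\[
[\nu]_{e^K}\le2\sqrt n\,e^{-0.89\,nK}+4e^{-3nK/4}\le e^{-nK/2},
\]
which completes the proof of \eqref{eq:goal}.
\end{proof}

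The failure probability $K^{-3/4}$ is too large to be summed over $O(K)$ steps. The second half of the inductive step reduces it by making up to three attempts, each of which repairs the error left by the previous one.

\begin{proof}[Proof of Proposition \ref{prop:quad}]
We use induction on $M$, for all $K\ge K_0$ at once. We may assume $\|v\|=1$. Draw a $K$-start $t_*$. If $t_*>1/2$, put $u=0$; this output is idle. Suppose from now on that $t_*\le1/2$.

If $M=1$, put $u=e^K\int dv$ on the first portion of $E\cap[t_*,1]$ of measure $e^{-K}$, or on all of this set if it is smaller. The full portion exists when $t_*$ is $\theta_{2K}$-regular. By Lemma \ref{lem:scale}(a), regularity fails with probability at most $8\theta_{2K}/\theta_K\le K^{-2}$. When the full portion exists, $u$ is $\int dv$ times a probability density, and Cauchy's estimate gives $[v-u]_R\le2/(R-1)\le4/R$.

Let $M\ge2$. Put $h=e^{-K}$, $I=[t_*,t_*+h]$, and $P_j=100^jM$ for $j=1,2,3$. Since $\lceil10P_j/\rho\rceil\le\lceil M/40\rceil<M$, the induction hypothesis and Lemma \ref{lem:try} provide the rules $\cT(P_j,2K)$. By Lemma \ref{lem:conc}, with order $M$, we replace $v$ by a measure $v_1$ on $I$ with $\|v_1\|\le e^{2KM}$. Let $E^1,E^2,E^3$ be the first three consecutive portions of $E\cap I$ of measure $\theta_{2K}h$, truncated if $E\cap I$ is too small.

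For $j=1,2,3$, run $\cT(P_j,2K)$ on $I$, with the set $E^j$ and the target $v_j$. Call the output $u_j$, and set $v_{j+1}=v_j-u_j$. Stop as soon as
\begin{equation}\label{eq:stop}
[v_{j+1}]_{t_*,1}\le e^{-KM}.
\end{equation}
Let $u$ be the sum of the outputs produced. This is nonanticipative, because $u_j$ vanishes outside $E^j$, and $u_1,\dots,u_{j-1}$ are known when $E^j$ begins.

If $\|v_j\|\le e^{KP_j/4}$, then
\[
\|u_j\|_\infty\le h^{-1}e^{17KP_j},\qquad\|v_{j+1}\|\le(1+e^{16KP_j})\|v_j\|\le e^{17KP_j}.
\]
It follows that $\|v_j\|\le e^{KP_j/4}$ for $j=1,2,3$. Since the sets $E^j$ are disjoint, $\|u\|_\infty\le e^{18KP_3}$. This proves (i).

If $t_*$ is $6\theta_{2K}$-regular, then $I$ is $2K$-rich for each of the three sets $E^j$. In that case, conditionally on the earlier draws, the $j$-th attempt gives
\[
[v_{j+1}]_{t_*,1}\le e^{-KP_j/2}\|v_j\|\le e^{-KM}
\]
with probability at least $1-(2K)^{-3/4}$. Hence the probability that $t_*\le1/2$ and \eqref{eq:stop} is never reached is at most
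\[
48\theta_{2K}/\theta_K+(2K)^{-9/4}\le K^{-2}.
\]
When \eqref{eq:stop} is reached, $v-u=(v-v_1)+v_{j+1}$. For $4\le R\le e^K$ we conclude that
\[
[v-u]_R\le\Big(\frac8{3R}\Big)^M+R^{-M}\le(4/R)^M.\qedhere
\]
\end{proof}

\begin{remark}
For fixed $K$, the exponential growth in $M$ is optimal, even when $E$ is known. Take $E=[0,1/2]$, $v=\delta_1$ and $R=8$, and test against the Chebyshev polynomial of $E$ of degree $k=\lfloor M/8\rfloor$. Every accurate output then has $\|u\|_{L^1}\ge5^k/2-1$.
\end{remark}

To prove the main theorem we alternate active and passive periods, in the manner of Lebeau and Robbiano \cite{LR}. The clock runs only on $E$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Multiplying $y$ and $u$ by $e^{-ct}$ with $c$ large, we may assume that the semigroup is exponentially stable and bounded on a sector. Then there are $c_1\ge1$ and $\varphi\in(0,\pi/2)$ such that, for $t\ge0$ and $|\arg z|<\varphi$,
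\begin{equation}\label{eq:semi}
\|e^{tA}\|\le c_1,\qquad\|e^{zA}B\|\le\frac{c_1}{|z|},\qquad\Big\|\int_0^te^{(t-s)A}Bu\,ds\Big\|\le c_1\|u\|_{L^2}.
\end{equation}
The second bound follows from $e^{zA}B=Ae^{zA}A^{-1}B$. Put $L=32/\sin\varphi$, and choose $c_2\ge1$ such that
\begin{equation}\label{eq:c2}
c_1^2\tau^{-1}e^{c_0\tau^{-\beta}}\le(4/e)^{c_2\tau^{-\beta}}\qquad(0<\tau\le1).
\end{equation}

\emph{Step 1. One run.} A run starts at a time $s_1$ determined by the past, and has a budget $m_0\le1$. Put
\[
\tau_j=\frac{m_0}{4Lj^2},\qquad M_j=\lceil c_2\tau_j^{-\beta}\rceil,\qquad K_j=K_*j^{2/3},
\]
where $K_*\ge K_0$ is chosen below. Stage $j$ begins at $s_j$ and ends at the first time $s_{j+1}$ with $|E\cap[s_j,s_{j+1}]|=(1+L)\tau_j$. Note that $\sum_j(1+L)\tau_j<m_0$.

In stage $j$, draw $\xi$ uniformly from $(0,\tau_j)$ and wait until the first time $t_j$ with $|E\cap[s_j,t_j]|=\xi$. Let $v$ be the control of minimal norm that steers $y(t_j)$ to zero on $I_j=[t_j,t_j+\tau_j]$ for the uninterrupted system. Apply $\cR(M_j,K_j)$ on $I_j$ with target $v$, and put $u=0$ during the rest of the stage. Since $s_{j+1}-t_j\ge L\tau_j$, the interval $I_j$ lies within the stage. The stage \emph{succeeds} if
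\begin{equation}\label{eq:succ}
\|y(s_{j+1})\|\le e^{-M_j}\|y(s_j)\|.
\end{equation}
At the first failure the run is abandoned, and its control is zero from then on.

By (H), $\|v\|_{L^1}\le c_1e^{c_0\tau_j^{-\beta}}\|y(s_j)\|$. If stage $j$ is reached, Proposition \ref{prop:quad}(i) and \eqref{eq:c2} therefore give
\[
\|u\|_{L^\infty(I_j)}\le\exp\Big(2C_1K_jM_j-\sum_{i<j}M_i\Big)\|y(s_1)\|.
\]
The exponent is at most $m_0^{-\beta}\big(CK_*j^{2\beta+2/3}-c(j-1)^{2\beta+1}\big)$, where $C,c>0$ depend only on $(A,B)$. Consequently, for every set and every seed, the control of the run satisfies
\begin{equation}\label{eq:run}
\|u\|_\infty\le\exp\big(C(K_*)m_0^{-\beta}\big)\|y(s_1)\|.
\end{equation}
In particular $y$ is continuous. If all stages succeed, then $y(s_j)\to0$, and so $y$ vanishes at the time $\lim s_j$.

\emph{Step 2. The probability of success.} Assume $|E\cap[s_1,T]|\ge m_0$, so that all $s_j\le T$. Since $v$ is a null control,
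\[
y(s_{j+1})=\int_{I_j}e^{(s_{j+1}-s)A}B(u-v)(s)\,ds.
\]
For $|z-t_j|<16\tau_j$, the point $s_{j+1}-z$ lies in the sector and has modulus at least $\tau_j$. If the output is accurate, then \eqref{eq:test} with $R=16$, together with \eqref{eq:semi}, gives
\[
\|y(s_{j+1})\|\le c_1\tau_j^{-1}4^{-M_j}\|v\|_{L^1}.
\]
By \eqref{eq:c2}, this implies \eqref{eq:succ}.

The law of $t_j$ is bounded by $\tau_j^{-1}\chi_E\,dt$. Apply Lemma \ref{lem:scale}(a), rescaled to $[0,T]$, with $\vartheta=2\theta_{K_j}$. It shows that $I_j$ is $K_j$-rich except with probability at most $16T\theta_{K_j}/\tau_j$. Conditionally on the draws made before $s_1$, the run therefore fails with probability at most
\[
\sum_{j\ge1}\Big(K_*^{-2}j^{-4/3}+64L\frac T{m_0}\,j^2\theta_{K_j}\Big).
\]
We choose $K_*$, depending only on $L$ and on an upper bound for $T/m_0$, so that this sum is at most $1/2$.

\emph{Step 3. Repetition.} Split the initial part of $E$ into consecutive portions of measures $2^{-r}m$, $r\ge1$. On the $r$-th portion perform a run with $m_0=2^{-r}m$. Once the state is zero, put $u=0$.

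If $|E|\ge m$, one of the first $r$ runs succeeds with probability at least $1-2^{-r}$. By \eqref{eq:semi} and \eqref{eq:run}, each of these runs multiplies the norm of the state by at most $\exp(Cm^{-\beta})$, where $C$ depends only on the quantities listed in the theorem. This proves \eqref{eq:cost}, and the almost sure statements follow as $r\to\infty$. If $|E|<m$, only finitely many runs are started, so the output is bounded by \eqref{eq:run}.
\end{proof}

\begin{remark}
A lower bound $m$ has to be known. Let $y_0\ne0$. A rule cannot distinguish $E=(0,\tau)$ from $E=(0,T)$ before time $\tau$. Since $y$ is continuous and $e^{tA}$ is injective, its probability of success for $E=(0,\tau)$ tends to zero with $\tau$.
\end{remark}

\section{A Boundary Control Problem with Random Outages}\label{sec:app}

\subsection{Problem formulation}

Let $D\subset\R^d$ be a smooth bounded domain, and let $\Gamma\subset\partial D$ be open and nonempty. Consider
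\begin{equation}\label{eq:heat}
\begin{cases}
dy=\Delta y\,dt+a(t)y\,dw(t)&\text{in }(0,T)\times D,\\
y=\chi_E\chi_\Gamma u&\text{on }(0,T)\times\partial D,\\
y(0)=y_0.
\end{cases}
\end{equation}
This is \eqref{eq:sto} with $H=H^{-1}(D)$ and $U=L^2(\Gamma)$. The control operator is admissible \cite[Section 10.7]{TW}. Hypothesis (H) holds with $\beta=1$ by the usual extension argument. One lets the equation run freely for time $\tau/2$, and extends the state by zero to a domain enlarged across $\Gamma$. One then controls it from an open subset of the added part, at cost $e^{C/\tau}$ \cite{FZ}, and takes the trace on $\Gamma$.

Put $\cE_t=\exp\big(\int_0^ta\,dw-\frac12\int_0^ta^2ds\big)$. By It\^o's formula, the mild solution of \eqref{eq:sto} is
\begin{equation}\label{eq:gauge}
y=\cE\tilde y,\quad\text{where $\tilde y$ solves \eqref{eq:det} pathwise with the control }\tilde u=u/\cE.
\end{equation}
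We use \eqref{eq:gauge} as the definition of the solution whenever the paths of $u$ are square integrable.

\subsection{Existence of adapted null controls}

\begin{proof}[Proof of Theorem \ref{thm:sto}]
We may assume $m\le\min(T,1)$. Let $\tilde u(\omega,\sigma)$ be the output of the rule of Theorem \ref{thm:main} for the data $y_0(\omega)$ and $E(\omega)$. For each $\omega$ and $\sP$-almost every $\sigma$, this function is bounded, and it is a null control if $|E(\omega)|\ge m$. By Fubini's theorem, there is one seed $\sigma$ for which these properties hold for $\bP$-almost every $\omega$. Fix this seed.

By nonanticipativity, $\int_0^t\tilde u\,ds$ agrees almost surely with a Borel function of $y_0$ and $E\cap(0,t)$. It is thus an adapted process with Lipschitz paths. Its left derivative, set to zero where it does not exist, gives a predictable version of $\tilde u$. By \eqref{eq:gauge}, the control $u=\cE\tilde u$ has the required properties.
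\end{proof}

\subsection{Nonexistence of square integrable null controls}

We first treat finitely many modes. The proof uses one quadratic form for each state of the actuator, as is customary for Markov jump systems. That dropouts limit the mean square stabilization of single input systems is known from \cite{Elia}. Here the total length of the outages must in addition be small on every path.

\begin{lemma}\label{lem:fin}
Let $\e\in(0,1)$ and $T>0$. There are an integer $n$ and, for all small $h>0$, random sets $E_h$ with the following properties. Each $E_h(\omega)$ is a finite union of intervals, of measure at least $(1-\e)T$. Consider any controllable system in $\R^n$ with constant coefficients and one scalar input $\chi_{E_h}g$, and any nonzero deterministic initial state. If $h$ is small enough, depending on these data, then every progressively measurable $g$ that steers the state to zero at time $T$ almost surely satisfies
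\[
\E\int_0^Tg^2\,dt\ge e^{\e T/(10h)}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Two quadratic forms.} Let $\gamma=\e/16$. For a real polynomial $x$, put
\[
Q_-(x)=\int_{-\infty}^0e^{\gamma s}x(s)^2ds,\qquad Q_+(x)=\int_0^\infty e^{-(1-\gamma)s}x(s)^2ds.
\]
Let $\kappa_n>0$ be the minimum of $Q_-/Q_+$ over the nonzero polynomials of degree less than $n$. Polynomials are dense in $L^2$ of a measure with exponential tails. Approximating $\chi_{(0,1)}$, we see that $\kappa_n\downarrow0$.

Fix $n$ such that $\kappa:=\kappa_n\le\gamma$ and $\kappa_n<\kappa_{n-1}$. A minimizer $p$ then has degree exactly $n-1$. On the polynomials of degree less than $n$, set
\[
V_0=Q_-+Q_+,\quad V_1=2(Q_--\kappa Q_+),\qquad r_0=\frac1{2(1+\kappa)},\quad r_1=\frac{2\kappa}{1+\kappa}.
\]
We use the norm $|x|=V_0(x)^{1/2}$. The form $V_1$ is nonnegative, and $p$ lies in its kernel.

Let $\cL V(x)$ be the derivative of $V$ at $x$ in the direction $\partial_sx$. Integration by parts gives $\cL Q_-=x(0)^2-\gamma Q_-$ and $\cL Q_+=-x(0)^2+(1-\gamma)Q_+$. Hence
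\begin{equation}\label{eq:gen}
\begin{aligned}
\cL V_0+r_0(V_1-V_0)&=(r_0-\gamma)V_0\ge\tfrac13V_0,\\
\cL V_1+r_1(V_0-V_1)&=2(1+\kappa)x(0)^2-(\gamma+\tfrac12r_1)V_1\ge-2\gamma V_1.
\end{aligned}
\end{equation}

\emph{Step 2. The random set.} Let $\delta=T/\lceil e^{1/h^2}\rceil$ and $t_k=k\delta$. Define $\xi_k\in\{0,1\}$ by $\xi_0=0$, and let $\xi_{k+1}\ne\xi_k$ with conditional probability $r_{\xi_k}\delta/h$ given $\cF_{t_k}$. This is decided by comparing $w(t_{k+1})-w(t_k)$ with a suitable threshold. Put $\xi(t)=\xi_k$ on $[t_k,t_{k+1})$, and
\[
O(t)=\int_0^t(1-\xi)\,ds,\qquad E_h=\{t:\xi(t)=1\ \text{or}\ O(t)\ge\e T\}.
\]
This is a random set of the stated form, and $|E_h|\ge(1-\e)T$.

\emph{Step 3. The lower bound.} After a linear change of variables, the system reads $q^{(n)}=\sum_{k<n}a_kq^{(k)}+\chi_{E_h}g$. Let $g$ be a null control with $J=\E\int_0^Tg^2dt<\infty$. From now on, $q$ is the solution with the same initial state and the input $\xi g$. Define the polynomial valued process
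\[
x_t=\sum_{k<n}h^kq^{(k)}(t)\,\partial_s^{\,n-1-k}p.
\]
Then $x_T=0$ on $\{O(T)<\e T\}$, because there $\xi=\chi_{E_h}$. With constants independent of $h$ and $g$, we have $|x_0|\ge ch^{n-1}$, $\E|x_t|^2\le C(1+J)$, and
\begin{equation}\label{eq:x}
\dot x_t=h^{-1}\partial_sx_t+\big(h^{n-1}\xi g+l_h(x_t)\big)p,\qquad|l_h(x)|\le C|x|.
\end{equation}

Let $\psi(t)=\exp\big((2\gamma t-O(t)/4)/h\big)$, $f_i(t)=\psi(t)V_i(x_t)$, and $D_i=f_{1-i}-f_i$. For small $h$,
\begin{equation}\label{eq:f}
\dot f_i\ge-r_iD_i/h\qquad\text{whenever }\xi=i.
\end{equation}
For $i=1$ this follows from \eqref{eq:gen}, since the last term in \eqref{eq:x} does not affect $V_1$. For $i=0$ there is no control, and the contribution of $l_h$ is absorbed because $1/3>1/4$.

Let $\chi_k$ be the indicator of $\{\xi_{k+1}\ne\xi_k\}$, and write $i=\xi_k$. By \eqref{eq:f},
\[
f_{\xi_{k+1}}(t_{k+1})-f_{\xi_k}(t_k)\ge\chi_kD_i(t_{k+1})-\frac{r_i}h\int_{t_k}^{t_{k+1}}D_i\,dt.
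\]
If $D_i$ is frozen at its value at $t_k$, the right side has expectation zero. Let $g_k=\|g\|_{L^2(t_k,t_{k+1})}$. By \eqref{eq:x}, the error made by freezing is at most
\[
e^{C/h}(\chi_k+\delta)\big(\delta|x_{t_k}|^2+\sqrt\delta\,|x_{t_k}|\,g_k+\delta g_k^2\big).
\]
We have $\E(\chi_k|x_{t_k}|^2)\le C\delta h^{-1}(1+J)$ and $\sum_k\E g_k^2=J$, and there are $T/\delta$ steps. By the Cauchy--Schwarz inequality, the expected sum of the errors is at most $e^{C/h}\sqrt\delta\,(1+J)$.

Finally, $\psi(T)\le e^{-\e T/(8h)}$ wherever $x_T\ne0$. Summing over $k$, we obtain
\[
c^2h^{2n-2}\le f_0(0)\le\big(Ce^{-\e T/(8h)}+e^{C/h}\sqrt\delta\big)(1+J).
\]
Since $\delta\le Te^{-1/h^2}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Let $\mathbb Q$ have the density $\exp(2\int_0^Ta\,dw-2\int_0^Ta^2dt)$ with respect to $\bP$. Then $w-2\int a\,dt$ is an $\{\cF_t\}$-Wiener process under $\mathbb Q$. In the notation of \eqref{eq:gauge}, $\E\int_0^T\|u\|^2dt\ge\E^{\mathbb Q}\int_0^T\|\tilde u\|^2dt$. We may therefore assume $a=0$.

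Let $T_0=\e T/2$, and keep the actuator off on $(0,T_0)$. Use $w(T_0)$ to select an integer $i\ge1$ with probability $1/(i(i+1))$. On $(T_0,T)$, let $E$ be the set $E_h$ of Lemma \ref{lem:fin} for this interval, with $\e/2$ in place of $\e$ and $h=h_0/i$. Here $h_0$ is small and fixed. Then (i) holds.

The Dirichlet Laplacian on the ball has a basis of eigenfunctions that are products of a radial function and a normalized spherical harmonic $Y$. For $d=1$, $Y$ is the even or the odd function on the two boundary points. For fixed $Y$, the eigenvalues $\lambda_j$ are distinct, and the eigenfunctions satisfy $\partial_\nu e_j=-b_jY$ with $b_j\ne0$. The coefficients $y_j=\langle y,e_j\rangle$ solve
\[
y_j'=-\lambda_jy_j+b_j\chi_Eg,\qquad g=(u,Y)_{L^2(\partial D)}.
\]
Any $n$ of these equations form a controllable system with one input.

If $y_0\ne0$, we can choose $Y$ and $n$ modes whose state at time $T_0$ is nonzero. This state is deterministic. Lemma \ref{lem:fin}, applied conditionally on the value of $i$, gives $c>0$ and $i_0$ such that every null control satisfies
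\[
\E\int_0^T\|u\|^2_{L^2(\partial D)}dt\ge\sum_{i\ge i_0}\frac{e^{ci}}{i(i+1)}=\infty.\qedhere
\]
\end{proof}

\begin{remark}
By the usual duality, for this set $E$ there is no inequality
\[
\E\|z(0)\|^2_{L^2(D)}\le C\,\E\int_0^T\chi_E\|\partial_\nu z\|^2_{L^2(\partial D)}\,dt
\]
for the backward equation $dz=-(\Delta z+aZ)\,dt+Z\,dw$ of \cite{YZ}, with terminal data in $L^2(\Omega,\cF_T,\bP;H^1_0(D))$. Nevertheless, Theorem \ref{thm:sto} provides adapted null controls on $E$. Fubini's theorem also shows that, for this equation, no rule as in Theorem \ref{thm:main} has a second moment of the cost bounded uniformly over $|E|\ge m$, when $m<T$ and $y_0\ne0$.
\end{remark}

\appendix
\section{Appendix}

We use the classical state space realization of the Laguerre polynomials. Let $G$ be the $n\times n$ matrix with ones strictly below the diagonal and zeros elsewhere, and let $\mathbf 1=(1,\dots,1)^\top$. Matrices act on $U^n=\R^n\otimes U$ with unchanged norms.

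\begin{lemma}\label{lem:lag}
Let $\mu\ge2n$, $\lambda=n\mu$, $N=\mu G$, $b=\mathbf 1/\sqrt n$ and $N_c=N-\frac\lambda2bb^\top$. For $t\ge0$ and $z\in\mathbb C$,
\begin{equation}\label{eq:lag}
\|e^{tN_c}\|=e^{-\mu t/2},\qquad\|e^{zN}\|\le e^{2\sqrt{\lambda|z|}}.
\end{equation}
For every compactly supported $U$-valued measure $\nu$,
\begin{equation}\label{eq:mom}
\Big\|\int s^kd\nu\Big\|\le\sqrt n\,\Big\|\int e^{-sN}b\,d\nu\Big\|\qquad(0\le k<n).
\end{equation}
\end{lemma}

\begin{proof}
Since $G+G^\top=\mathbf 1\mathbf 1^\top-I$, we have $N_c+N_c^\top=-\mu I$. This gives the identity in \eqref{eq:lag}.

Number the coordinates from $0$ to $n-1$. By induction, $(G^k\mathbf 1)_i=\binom ik$. Hence the row sums of the nonnegative Toeplitz matrix $G^k$, and likewise its column sums, are at most $n^k/k!$. Therefore $\|G^k\|\le n^k/k!$, and
\[
\|e^{zN}\|\le\sum_{k\ge0}\frac{(\lambda|z|)^k}{(k!)^2}\le e^{2\sqrt{\lambda|z|}}.
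\]

Let $Y=\int e^{-sN}b\,d\nu$ and $\nu_k=\int s^kd\nu$. Then $\sqrt n\,Y_i=\sum_k\binom ik(-\mu)^k\nu_k/k!$. Binomial inversion gives $\mu^k\|\nu_k\|/k!\le2^k\sqrt n\,\|Y\|$. Since $2^kk!\le(2n)^k\le\mu^k$ for $k<n$, this proves \eqref{eq:mom}.
\end{proof}

\end{document}
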